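# Reparametrization Thresholds for the Moreau–Yosida Regularization of Geometric Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Keuthen and Ulbrich confine a design boundary to a convex set by a penalty of weight $\gamma$ on the reference boundary, and prove convergence rates for a fixed Tikhonov weight $\beta$. We study the limit $\beta\to0$ for $H^m$ displacements of a closed $n$-dimensional hypersurface, assuming that the objective and the admissible set are invariant under reparametrization. Under a stability condition, the optimal value for $\gamma=\beta^{-a}$ converges, away from the thresholds $a=k/(2m-k)$, to a step function of $a$. Between consecutive thresholds the limit problem imposes the constraint only on a skeleton of the boundary. Each threshold with $1\le k\le n$ occurs in an example. If $m>n$, the constrained optimum is regular and not stationary, and the objective is calm, we find the exact order of the error for small $\beta$ and $\beta\gamma$. For curves in $H^2$ it is $\min\{1,\beta^{-1/2}\gamma^{-3/2}\}$, whereas the same penalty on the deformed boundary has error $O(\beta+\gamma^{-1})$.

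**Keywords** Shape Optimization · Moreau–Yosida Regularization · Method of Mappings · Geometric Constraints · Lower Bounds

## 1 Introduction

The method of mappings [12] represents an unknown boundary as the image of a reference surface $\Gamma\subset\mathbb R^d$ under a map $\tau=\mathrm{id}+u$. To impose the constraint $\tau(\Gamma)\subset C$ with $C$ closed and convex, Keuthen and Ulbrich [8] minimize

$$F_{\beta,\gamma}(\tau)=J(\tau)+\frac\beta2\|\tau-\mathrm{id}\|_{\mathscr U}^2+\frac\gamma2\int_\Gamma d_C(\tau(x))^2\,dx. \tag{1}$$

Here $J$ is the reduced objective, $\mathscr U$ is a Hilbert space embedded in $C^{1,\alpha}$, and $d_C$ is the distance to $C$. Their method builds on path-following for state constraints [6]. For fixed $\beta>0$, and under interiority, Slater-type and second-order conditions, they bound the pointwise violation and the error in the optimal value by $c\gamma^{-s}$ with $s\ge1/d$. These bounds adapt the estimates of Hintermüller, Schiela and Wollner [7].

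The Tikhonov term is not part of the original design problem, so one would like to let $\beta$ tend to zero. We show that the convergence cannot be made uniform in $\beta$, and we determine the coupling that is needed. The objective depends only on the shape, but the penalty also depends on its parametrization. Suppose the infeasible part of the shape is parametrized by an $\ell$-neighborhood of a set of codimension $k$. Then the penalty is of order $\gamma\ell^k$ and the Tikhonov term for $\mathscr U=H^m$ is of order $\beta\ell^{k-2m}$. Both can be small if $\gamma\ll\beta^{-\theta_k}$, where

$$\theta_k=\frac{k}{2m-k},\qquad 0\le k\le n:=d-1 .$$

We prove three results for closed $\Gamma$ and reparametrization-invariant problems.

1. *The limit problem* (Theorem 1). Under a stability condition, the choice $\beta^{-\theta_k}\ll\gamma\ll\beta^{-\theta_{k+1}}$ leads to the problem in which only a thickened $k$-skeleton of $\Gamma$ must be mapped into $C$. The full constraint is recovered for $\gamma\gg\beta^{-\theta_n}$. For a torus in $\mathbb R^3$ and $m=3$, an example has three different limits, separated by $\gamma=\beta^{-1/5}$ and $\gamma=\beta^{-1/2}$.

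2. *The exact error* (Theorem 2). Suppose that $m>n$, that the constrained optimum lies in $H^m$ and is not stationary for $J$, and that the gain from leaving $C$ is at most proportional to the volume outside $C$. For small $\beta$ and $\beta\gamma$, this volume and the error in the optimal value have exact order $\min\{1,\gamma^{-1}(\beta\gamma)^{-n/(2m-2n)}\}$.

3. *Restricted displacements* (Theorem 3 and Corollary 2). In [8] the displacements are confined to a safeguard set, and Assumption 4 there requires all solutions to be interior points of it. This fails for every small $\beta$, provided the constraint is binding and each surface in the set keeps a patch of fixed size in $C$.

These statements are consistent with the theorems of [8] for fixed $\beta$. They do not cover the numerical example of [8], where points move in only one coordinate direction and the invariance is lost.

That warping can make an $L^2$ discrepancy small is known in curve registration as the pinching effect [10]. Functionals that depend on the parametrization of a shape are studied in [9], and regularization errors for state constraints under source conditions in [3]. We know of no earlier identification of the thresholds or limit problems of (1). Our tools come from the theory of Sobolev maps: control on generic skeleta [5,14], concentration near a dual skeleton [1,2], and averaging over translations [4]. Lemma 2 is a counterpart, for diffeomorphisms of a closed manifold, of the thickening construction in [2].

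Section 2 fixes the setting. Sections 3.1 and 3.2 contain the two geometric estimates, and sections 3.3–3.5 derive the three results. Section 4 checks the assumptions in examples.

Throughout, $c>0$ is a generic constant independent of $\beta,\gamma,\ell$ and $\tau$. We write $A\asymp B$ for $c^{-1}B\le A\le cB$.

## 2 Shape optimization problem

### 2.1 The regularized problem

Let $\Gamma\subset\mathbb R^d$, $d=n+1\ge2$, be a smooth, compact, connected hypersurface without boundary. Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior. Fix an integer $m>n/2+1$ and set

$$\mathscr U=H^m(\Gamma,\mathbb R^d),\qquad \|w\|_{\mathscr U}^2=\int_\Gamma|w|_m^2,\qquad |w|_i^2=\sum_{j=0}^i|\nabla^jw|^2 .$$

Let $\mathscr D$ be the group of smooth diffeomorphisms of $\Gamma$ that are isotopic to the identity. We abbreviate $\delta_\tau=d_C\circ\tau$.

**Assumption 1** *The admissible set $\mathscr A\subset\mathscr U$ is bounded in $L^\infty$ and contains some $\tau_0$ with $\tau_0(\Gamma)\subset C$. The objective $J:\mathscr A\to\mathbb R$ is bounded below. For $\tau\in\mathscr A$ and $\phi\in\mathscr D$ we have $\tau\circ\phi\in\mathscr A$ and $J(\tau\circ\phi)=J(\tau)$.*

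The invariance holds whenever admissibility and cost depend only on the surface $\tau(\Gamma)$, whatever the state equation. Assumption 1 is in force from now on. For $\beta,\gamma>0$ we put

$$W(\beta,\gamma)=\inf_{\mathscr A}F_{\beta,\gamma},\qquad \sigma_k=\beta^{\frac k{2m}}\gamma^{1-\frac k{2m}}=(\gamma\beta^{\theta_k})^{1-\frac k{2m}} .$$

To identify limits we need small violations to be removable at small cost.

**Assumption 2** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For each $\tau\in\mathscr A$ with $J(\tau)\le J(\tau_0)+1$ there is $\tau'\in\mathscr A$ such that $J(\tau')\le J(\tau)+\varepsilon$ and $\tau'(x)\in C$ whenever $\delta_\tau(x)\le\eta$.*

*Remark:* If $C$ contains the ball $B_r(0)$, convexity gives

$$d_C(z)\le\eta\quad\Longrightarrow\quad \tfrac r{r+\eta}\,z\in C. \tag{2}$$

Thus Assumption 2 holds if slight shrinking preserves $\mathscr A$ and changes $J$ by a uniformly small amount.

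### 2.2 Relaxed constraints

Fix a self-indexing Morse function $f:\Gamma\to[0,n]$, that is, one whose value at each critical point equals the index of that point. Such functions exist [11, §4], and $n-f$ is again self-indexing. For $0\le k\le n$ define

$$H_k=\{f\le k+\tfrac12\},\qquad J_k=\inf\{J(\tau)\mid\tau\in\mathscr A,\ \tau(H_k)\subset C\}.$$

The set $H_k$ is the union of the handles of index at most $k$, a thickened $k$-skeleton. Up to homotopy, $\Gamma$ arises from $H_k$ by attaching cells of dimension greater than $k$ [11, §3].

We have $J_0\le\dots\le J_n$. Since $H_n=\Gamma$, the number $J_n$ is the optimal value of the constrained problem without regularization. By invariance, $H_k$ may be replaced by $\phi(H_k)$ for any $\phi\in\mathscr D$. The relaxed constraints therefore restrict the topology of the infeasible part of a surface, and not its size.

## 3 Geometric constraints under reparametrization

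### 3.1 Compressing diffeomorphisms

For $\phi\in\mathscr D$ and $1\le i\le m$, let $N_i(\phi,x)$ be the least number such that

$$|w\circ\phi|_i(x)\le N_i(\phi,x)\,|w|_i(\phi(x))$$

for all smooth $w$. For $w\in\mathscr U$ the inequality then holds almost everywhere. We have $|D\phi(x)|\le N_1(\phi,x)$ and

$$N_i(\psi\circ\phi,x)\le N_i(\phi,x)\,N_i(\psi,\phi(x)). \tag{3}$$

**Lemma 1** *There is a random $g\in\mathscr D$ which always satisfies $|Dg|\le2$, $N_m(g,\cdot)\le c$ and $|f\circ g-f|\le\frac14$, and for which*

$$\mathbb E\,w(g(x))\le c\int_\Gamma w\qquad\text{for all }x\in\Gamma\text{ and all Borel }w\ge0 .$$

*Proof* Let $\pi$ be the nearest-point projection onto $\Gamma$. Take $g(x)=\pi(x+\xi)$ with $\xi$ uniformly distributed in a small ball about $0\in\mathbb R^d$. These maps are $C^m$-close to the identity, which gives all claims but the last. The expectation is at most a constant times the integral of $w\circ\pi$ over a tubular neighborhood of $\Gamma$, and this is at most $c\int_\Gamma w$. □

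**Lemma 2** *Let $f$ be any self-indexing Morse function on $\Gamma$ and let $0\le k\le n$. For every $\ell\in(0,1]$ there is $\phi_\ell\in\mathscr D$ with*

$$\big|\{f\circ\phi_\ell>k-\tfrac34\}\big|\le c\ell^k,\qquad |D\phi_\ell|\le\frac c\ell,\qquad\int_\Gamma N_m(\phi_\ell,x)^2dx\le c\ell^{k-2m}. \tag{4}$$

*Proof* For $k=0$ take the identity. Let $k\ge1$.

1\. *The flow.* Near a critical point $p$ of index $\lambda$ choose coordinates $(y,z)\in\mathbb R^\lambda\times\mathbb R^{n-\lambda}$ with $f=\lambda-|y|^2+|z|^2$. Patch the local fields $(y,-z/(2n))$ with $-\nabla f$. This gives a smooth field $Y$ with $Yf<0$ away from the critical points.

Choose $r$ with $4r^2<1/8$ so small that the large boxes $\{|y|,|z|\le2r\}$ are disjoint and $Y=(y,-z/(2n))$ on each of them. We call $\{|y|,|z|<r\}$ the small box of $p$.

By (3) and compactness, the time-$t$ flow of $Y$ satisfies $N_i\le ce^{Mt}$ for some $M\ge1$ and all $t\ge0$, $i\le m$. Take a smooth $\chi>0$ that equals $1$ on $[k-\frac34,\infty)$ and equals $1/(2M)$ near $(-\infty,k-\frac78]$. Let $\varphi_t$ be the flow of $\chi(f)Y$. On the forward invariant set $\{f\le k-\frac78\}$ we then have $N_i(\varphi_t,\cdot)\le ce^{t/2}$. We set

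$$\phi_\ell=\varphi_T,\qquad T=\log(1/\ell).$$

2\. *Trajectories.* Consider a trajectory that enters a small box of index $\lambda\ge k$. While it stays in the large box, $|y|$ does not decrease and $|z|$ does not increase. If it leaves the large box, it does so with $f\le\lambda-3r^2$. This is below the values of $f$ on all small boxes of index at least $\lambda$. Hence a trajectory meets at most one small box of each index $\lambda\ge k$, and does so during a single time interval.

Outside the small boxes, $f$ decreases at a uniformly positive rate on $\{f\ge k-\frac78\}$. The total time spent in this region is therefore less than a constant $t_0$.

Let $t_1(x)\le t_2(x)$ in $[0,\infty]$ be the first times at which $\varphi_t(x)$ lies in $\{f\le k+\frac12\}$ and in $\{f\le k-\frac34\}$, respectively. Split $[0,T]$ into a bounded number of intervals of three kinds:

- passages through small boxes of index at least $k$, all before $t_2(x)$;
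- intervals of total length less than $t_0$;
- a last interval spent in $\{f\le k-\frac78\}$, after $t_2(x)$.

During a passage of duration $t$ the flow is linear with norm at most $e^t$, so $N_i\le ce^{it}$. Thus (3) gives

$$N_i(\varphi_T,x)\le c\exp\big(i\,t_*+\tfrac12(T-t_*)\big),\qquad t_*=\min\{t_2(x),T\}. \tag{5}$$

3\. *The measure of slow trajectories.* We claim that

$$|\{t_2>t\}|\le ce^{-kt}\qquad(t\ge0). \tag{6}$$

First consider $E(t)=\{f\le k+\frac12,\ t_2>t\}$ with $t\ge2t_0$. During $[0,t]$ a trajectory from $E(t)$ can meet only boxes of index $k$. By step 2 it stays in one small box throughout $[t_0,t-t_0]$. At time $t_0$ its coordinate $y\in\mathbb R^k$ thus satisfies $|y|\le re^{2t_0-t}$. Hence $|E(t)|\le ce^{-kt}$, a bound which is trivial for $t<2t_0$.

Before time $t_1(x)$ only boxes of index $\lambda\ge k+1$ are met. There the coordinate divergence of the field is $\lambda-(n-\lambda)/(2n)\ge k+\frac12$. The splitting from step 2 yields

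$$\det D\varphi_t(x)\ge c^{-1}e^{(k+1/2)t}\qquad\text{for }0\le t\le t_1(x)+1 .$$

Since $\Gamma$ has finite measure, $|\{t_1>t-1\}|\le ce^{-(k+1/2)t}$. For an integer $0\le j\le t-1$, the map $\varphi_{j+1}$ sends $\{j\le t_1<j+1,\ t_2>t\}$ into $E(t-j-1)$. That set therefore has measure at most

$$ce^{-(k+1/2)j}e^{-k(t-j)}=ce^{-j/2}e^{-kt}.$$

Summing over $j$ proves (6).

4\. *Conclusion.* The first bound in (4) is (6) with $t=T$. The second is (5) with $i=1$. Finally, $2m-k-1>0$, so (5) and (6) give

$$\int_\Gamma N_m(\varphi_T,x)^2dx\le c\sum_{0\le j\le T}e^{-kj}e^{2mj+T-j}\le ce^{(2m-k)T}.\qquad\square$$

We can now bound the cost of hiding a violation.

**Lemma 3** *Let $1\le k\le n$ and $s>0$. If $\tau\in\mathscr A$ satisfies $\tau(H_{k-1})\subset C$ and $\delta_\tau\le s$, then*

$$W(\beta,\gamma)\le J(\tau)+c\,(1+\|\tau\|_{\mathscr U}^2)\,(\beta+\sigma_ks^{2-k/m}).$$

*Proof* Lemmas 1 and 2 give

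$$\mathbb E\|\tau\circ g\circ\phi_\ell\|_{\mathscr U}^2\le c\int_\Gamma N_m(\phi_\ell,x)^2\,\mathbb E\,|\tau|_m^2\big(g(\phi_\ell(x))\big)\,dx\le c\ell^{k-2m}\|\tau\|_{\mathscr U}^2 .$$

Fix a realization of $g$ for which $\tilde\tau=\tau\circ g\circ\phi_\ell$ obeys this bound. If $\tilde\tau(x)\notin C$, then $f(g(\phi_\ell(x)))>k-\frac12$, and so $f(\phi_\ell(x))>k-\frac34$. By (4) and the invariance of $J$,

$$F_{\beta,\gamma}(\tilde\tau)\le J(\tau)+c(1+\|\tau\|_{\mathscr U}^2)\beta\ell^{k-2m}+c\gamma s^2\ell^k .$$

Choose $\ell=\min\{1,(\beta/(\gamma s^2))^{1/(2m)}\}$. □

### 3.2 Feasibility on a skeleton

The next lemma shows that no other construction improves the thresholds in Lemma 3. It applies Lemma 2 to the dual function $n-f$. We also use the Gagliardo–Nirenberg inequality [13] in the form

$$\int_\Gamma|\nabla\tau|^{2m}\le c\|\tau\|_{L^\infty}^{2m-2}\|\tau\|_{\mathscr U}^2\le c\|\tau\|_{\mathscr U}^2\qquad(\tau\in\mathscr A). \tag{7}$$

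**Lemma 4** *There is $c_*>0$ with the following property. Let $0\le k\le n$, $0<\beta\le\gamma$, $0<\eta\le1$ and $\tau\in\mathscr A$. If*

$$E:=\beta\|\tau\|_{\mathscr U}^2+\gamma\|\delta_\tau\|_{L^2}^2\le c_*\eta^{2m}\sigma_k,$$

*then there is $\phi\in\mathscr D$ with $\delta_{\tau\circ\phi}<\eta$ on $H_k$.*

*Proof* Put $\ell=(\beta/\gamma)^{1/(2m)}$, so that $\sigma_k=\gamma\ell^k$. Lemma 2, applied to $n-f$ and $n-k$, gives $\psi\in\mathscr D$ such that

$$Z=\{f\circ\psi<k+\tfrac34\}\quad\text{satisfies}\quad|Z|\le c\ell^{n-k},\qquad\text{and}\qquad|\nabla(f\circ\psi)|\le c/\ell .$$

Fix $\rho>0$, independent of $\ell$ and smaller than the injectivity radius, such that the $4\rho\ell$-neighborhood of $\psi^{-1}(H_k)$ lies in $Z$.

Since $|\nabla\delta_\tau|\le|\nabla\tau|$, inequality (7) shows that

$$e:=\delta_\tau^2+\ell^{2m}|\nabla\delta_\tau|^{2m}\quad\text{satisfies}\quad\int_\Gamma e\le cE/\gamma .$$

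As $2m>n$, the scaled Sobolev inequality on a geodesic ball gives

$$\delta_\tau(x)\le c\big(I^{1/2}+I^{1/(2m)}\big),\qquad I=\ell^{-n}\int_{B(x,\rho\ell)}e .$$

Thus $I\ge c^{-1}\eta^{2m}$ at each point of $K=\{\delta_\tau\ge\eta\}$. Take a maximal family of disjoint balls $B(x_i,\rho\ell)$, $i=1,\dots,N$, centered in $K$. The doubled balls cover $K$, and

$$N\le cE\eta^{-2m}/(\gamma\ell^n).$$

By Lemma 1, the probability that some $g(x_i)$ belongs to $Z$ is at most

$$cN|Z|\le cE\eta^{-2m}/\sigma_k .$$

For small $c_*$ this is less than one, so we can choose $g$ with $g(x_i)\notin Z$ for all $i$. Since $g$ is 2-Lipschitz, $g(K)$ is disjoint from $\psi^{-1}(H_k)$. Take $\phi=(\psi\circ g)^{-1}$. □

### 3.3 The limit of the value function

**Theorem 1** *Let Assumptions 1 and 2 hold and let $0\le k\le n$. Let $\beta\to0$ and $\gamma=\gamma(\beta)$ satisfy*

$$\gamma\beta^{\theta_k}\to\infty\qquad\text{and, if }k<n,\qquad\gamma\beta^{\theta_{k+1}}\to0 .$$

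*Then $W(\beta,\gamma)\to J_k$. Moreover, every family $\tau_\beta\in\mathscr A$ with $F_{\beta,\gamma}(\tau_\beta)-W(\beta,\gamma)\to0$ has the following properties.*

*(i) There are $\phi_\beta\in\mathscr D$ with $\max_{H_k}\delta_{\tau_\beta\circ\phi_\beta}\to0$.*

*(ii) $\|\delta_{\tau_\beta}\|_{L^2}\to0$. If $J_k<J_n$, then nevertheless $\liminf\|\delta_{\tau_\beta}\|_{L^\infty}>0$.*

*Proof* Let $\tau\in\mathscr A$ with $\tau(H_k)\subset C$. If $k<n$, then $\sigma_{k+1}\to0$, and Lemma 3 with index $k+1$ gives $\limsup W\le J(\tau)$. If $k=n$, the same follows by inserting $\tau$ in (1). Hence $\limsup W\le J_k\le J(\tau_0)$.

Since $J$ is bounded below, the quantity $E$ of Lemma 4 stays bounded along $\tau_\beta$. We have $\sigma_k\to\infty$ and $\gamma\to\infty$. This gives (i) and the first claim in (ii).

For small $\beta$ we have $J(\tau_\beta)\le J(\tau_0)+1$, so Assumption 2 applies to $\tau_\beta\circ\phi_\beta$. Together with (i) it yields

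$$\liminf W(\beta,\gamma)\ge\liminf J(\tau_\beta)\ge J_k .$$

If $\|\delta_{\tau_\beta}\|_{L^\infty}\to0$ along a subsequence, the same argument with $\Gamma$ in place of $H_k$ gives $J_k\ge J_n$. □

*Remark:* (i) The theorem shows that, under Assumption 2, the values $J_k$ do not depend on $f$.

(ii) The upper bound $\limsup W\le J_k$ uses only that the penalty integrand is bounded and vanishes on $C$. Replacing $d_C^2$ by $d_C$, or by any other such integrand, does not remove the effect.

### 3.4 Convergence rate estimates

We now quantify the last transition. The lower bound needs a regular optimum at which the constraint exerts a force.

**Assumption 3** *There is an interior point $\bar\tau$ of $\mathscr A\subset\mathscr U$ with $\bar\tau(\Gamma)\subset C$ and $J(\bar\tau)=J_n$. The objective is Gâteaux differentiable at $\bar\tau$, and $J'(\bar\tau)\ne0$.*

The matching upper bound needs a calmness condition.

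**Assumption 4** *Each $\tau\in\mathscr A$ is an embedding, and encloses a bounded domain $\Omega_\tau$. With $\mathcal V(\tau)=|\Omega_\tau\setminus C|$, there is $L>0$ such that $J(\tau)\ge J_n-L\mathcal V(\tau)$ on $\mathscr A$.*

**Lemma 5** *Let $q\ge1$. Every embedding $\tau\in\mathscr A$ satisfies*

$$\mathcal V(\tau)^q\le c\int_{\tau(\Gamma)}d_C^q\,d\mathcal H^n\le c\int_\Gamma\delta_\tau^q|\nabla\tau|^n .$$

*Proof* Choose the origin and $r,R>0$ so that $B_r(0)\subset C$ and all admissible surfaces lie in $B_R(0)$. For $\omega\in S^n$ let $h(\omega)$ be the maximum of $d_C$ on $\tau(\Gamma)\cap[0,\infty)\omega$, or zero if this set is empty.

If $t\omega\in\Omega_\tau\setminus C$, then $t'\omega\in\tau(\Gamma)$ for some $t'\in(t,R)$. By (2), the point $\frac r{r+h(\omega)}t'\omega$ lies in $C$. Thus the ray meets $\Omega_\tau\setminus C$ only within distance $Rh(\omega)/r$ of the point where it leaves $C$. Polar coordinates give $\mathcal V(\tau)\le c\int_{S^n}h$.

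For $t>0$, the set $\{h>t\}$ is the radial projection of $\tau(\Gamma)\cap\{d_C>t\}$. This projection is Lipschitz outside $B_r(0)$, so $\int_{S^n}h^q\le c\int_{\tau(\Gamma)}d_C^q$. Hölder's inequality and the area formula finish the proof. □

For $m>n$, which is automatic when $d\le3$, define

$$\varrho=\min\big\{1,\sigma_n^{-\frac m{m-n}}\big\}=\min\big\{1,\ \gamma^{-1}(\beta\gamma)^{-\frac n{2m-2n}}\big\}.$$

**Theorem 2** *Let $m>n$ and let Assumptions 1 and 3 hold. There is $c_0>0$ such that the following holds whenever $0<\beta\le c_0$ and $0<\beta\gamma\le c_0$.*

*(i) $J_n-W(\beta,\gamma)\ge c^{-1}\varrho$.*

*(ii) If Assumption 4 also holds, then every $\tau\in\mathscr A$ with $F_{\beta,\gamma}(\tau)\le W(\beta,\gamma)+\beta$ satisfies*

$$J_n-W(\beta,\gamma)\asymp\mathcal V(\tau)\asymp\varrho .$$

*If in addition $\gamma\ge\beta^{-\theta_n}$, then $\|\tau\|_{\mathscr U}^2\asymp(\beta\gamma)^{-\frac{2m-n}{2m-2n}}$.*

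*Proof* Put $q=2-n/m>1$. For $c_0\le1$ the definition of $\varrho$ gives

$$\sigma_n\varrho^{q-1}\le1,\qquad\beta\le c_0\varrho. \tag{8}$$

(i) The group $\mathscr D$ acts transitively, so the open sets $\phi(\Gamma\setminus H_{n-1})$, $\phi\in\mathscr D$, cover $\Gamma$. By a partition of unity, one of them contains the support of some $v\in\mathscr U$ with $J'(\bar\tau)v=-2$. With the corresponding $\phi$, put $\tau_s=(\bar\tau+sv)\circ\phi$. There is $s_0>0$ such that for $0<s\le s_0$ these maps lie in $\mathscr A$, are bounded in $\mathscr U$, and satisfy

$$J(\tau_s)\le J_n-s,\qquad\tau_s(H_{n-1})\subset C,\qquad\delta_{\tau_s}\le cs. \tag{9}$$

Take $s=\varepsilon\varrho$ with $\varepsilon\le s_0$. Lemma 3 and (8) give

$$W\le J_n-s+c(\beta+\sigma_ns^q)\le J_n-\varrho\,(\varepsilon-cc_0-c\varepsilon^q).$$

Choosing first $\varepsilon$ and then $c_0$ small, we obtain

$$W+\beta\le J_n-\varepsilon\varrho/2. \tag{10}$$

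(ii) Write $\mathcal V=\mathcal V(\tau)$, $P=\gamma\|\delta_\tau\|_{L^2}^2$ and $Q=\beta\|\tau\|_{\mathscr U}^2$. Assumption 4 and (10) imply

$$\varepsilon\varrho/2\le J_n-W-\beta\le L\mathcal V,\qquad P+Q\le c(\mathcal V+\beta)\le c\mathcal V. \tag{11}$$

Since $\frac q2+\frac n{2m}=1$, Lemma 5, Hölder's inequality and (7) yield

$$\sigma_n\mathcal V^q\le cP^{q/2}Q^{n/(2m)}\le c\mathcal V. \tag{12}$$

Hence $\mathcal V\le c\sigma_n^{-1/(q-1)}$. As $\mathcal V$ is also bounded, $\mathcal V\le c\varrho$. With (8) and (11) this proves the first claim.

If $\gamma\ge\beta^{-\theta_n}$, then $\sigma_n\ge1$ and $\sigma_n\varrho^q=\varrho$. By (11) we have $P,Q\le c\varrho$, and (12) then forces $Q\ge c^{-1}\varrho$. Thus $\|\tau\|_{\mathscr U}^2\asymp\varrho/\beta$, which is the last claim. □

*Remark:* (i) The constrained problem with Tikhonov term has optimal value in $[J_n,J_n+c\beta]$. By (8), Theorem 2 remains true when the error is measured from this value, as it is in [8].

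(ii) In the range $\beta^{-\theta_n}\ll\gamma\ll\beta^{-1}$ the infeasible volume tends to zero, but the displacements are unbounded in $\mathscr U$.

(iii) The derivation of (9) does not use $m>n$. Thus Assumption 3 always implies $J_{n-1}<J_n$.

The loss is caused by integrating over the reference boundary.

**Corollary 1** *Let Assumptions 1, 3 and 4 hold. Let $\widetilde W(\beta,\gamma)$ be the optimal value when the last term of (1) is replaced by $\frac\gamma2\int_{\tau(\Gamma)}d_C^2\,d\mathcal H^n$. Then for all $\beta,\gamma>0$,*

$$-c/\gamma\le\widetilde W(\beta,\gamma)-J_n\le c\beta .$$

*Proof* For the upper bound insert $\bar\tau$. By Lemma 5 with $q=2$, the new functional is at least $J_n-L\mathcal V+c^{-1}\gamma\mathcal V^2$. Minimizing over $\mathcal V$ gives the lower bound. □

### 3.5 Local solutions and restricted displacements

The competitors in Lemma 3 distort $\Gamma$ strongly. One might hope to avoid them by computing local solutions or by restricting the displacements. Infinitesimal reparametrizations limit both approaches.

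**Theorem 3** *Let Assumption 1 hold, and let $\beta\ge0$, $\gamma>0$, $r_0>0$. Let $\tau=\mathrm{id}+u$ be an interior point of $\mathscr A$ and a local minimizer of $F_{\beta,\gamma}$. Suppose that $\tau$ maps some geodesic ball of radius $r_0$ into $C$. Then*

$$\gamma\|\delta_\tau\|_{L^2}^2\le c\beta\,(1+\|u\|_{\mathscr U}^2), \tag{13}$$

*where $c$ depends only on $\Gamma$, $m$ and $r_0$. If $J$ is Gâteaux differentiable at $\tau$, then also*

$$\|J'(\tau)\|_{\mathscr U^*}\le c\,(\beta+\sqrt{\beta\gamma})\,(1+\|u\|_{\mathscr U}). \tag{14}$$

*Proof* Cover $\Gamma$ by finitely many balls $B_i$ of radius $r_0/2$. Choose $\zeta_i\in C_c^\infty(B_i)$ with $\int\zeta_i=|\Gamma|$. Solving a Poisson equation on $\Gamma$ gives smooth tangent fields $X_i$ with $\operatorname{div}X_i=1-\zeta_i$. By hypothesis, $\delta_\tau$ vanishes on some $B_i$. Let $\varphi_t$ be the flow of the corresponding $X_i$.

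The curve $t\mapsto\tau\circ\varphi_t$ is continuous in $\mathscr U$, and $J$ is constant along it. A change of variables gives

$$\frac d{dt}\Big|_{t=0}\int_\Gamma\delta_\tau^2\circ\varphi_t=-\int_\Gamma\delta_\tau^2\operatorname{div}X_i=-\|\delta_\tau\|_{L^2}^2 .$$

After the same change of variables, $\|\tau\circ\varphi_t-\mathrm{id}\|_{\mathscr U}^2$ is the integral of a quadratic polynomial in $(\tau,\nabla\tau,\dots,\nabla^m\tau)$ whose coefficients are smooth in $(t,x)$. It is therefore differentiable in $t$, and its derivative at $0$ is bounded by $c(1+\|u\|_{\mathscr U}^2)$. Local minimality at $t=0$ yields (13).

Let $P_C$ be the projection onto $C$. Stationarity reads

$$J'(\tau)v=-\beta(u,v)_{\mathscr U}-\gamma(\tau-P_C\tau,v)_{L^2}\qquad(v\in\mathscr U).$$

Together with (13) this gives (14). □

Consequently, if such local solutions stay bounded in $\mathscr U$ as $\beta\to0$ and $J'$ stays away from zero along them, then $\liminf\beta\gamma>0$.

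**Corollary 2** *Let Assumption 1 hold. Let $\mathscr K\subset\mathscr A$ be nonempty, and suppose that each $\tau\in\mathscr K$ maps a geodesic ball of fixed radius $r_0$ into $C$. Suppose that the constraint is binding, in the sense that no minimizing sequence of $J$ on $\mathscr K$ has $\|\delta_\tau\|_{L^2}\to0$. Then there are $\gamma,\beta_0>0$ such that for $0\le\beta<\beta_0$ no minimizer of $F_{\beta,\gamma}$ over $\mathscr K$ is an interior point of $\mathscr K\subset\mathscr U$.*

*Proof* Let $w(\gamma)=\inf_{\mathscr K}F_{0,\gamma}$. Then $w(\gamma)\to\inf_{\mathscr K}J$ as $\gamma\to0$, while $w(1)>\inf_{\mathscr K}J$ by hypothesis. Fix any $\gamma>0$ with $w(\gamma)<\sup w$.

Suppose that interior minimizers $\tau_\beta=\mathrm{id}+u_\beta$ exist along a sequence $\beta\to0$. Comparison with fixed elements of $\mathscr K$ shows that $F_{\beta,\gamma}(\tau_\beta)\to w(\gamma)$. Since $F_{0,\gamma}(\tau_\beta)\ge w(\gamma)$, we get $\beta\|u_\beta\|_{\mathscr U}^2\to0$. Then $\|\delta_{\tau_\beta}\|_{L^2}\to0$ by (13). Hence $w(\gamma')\le\lim F_{0,\gamma'}(\tau_\beta)=w(\gamma)$ for every $\gamma'$, a contradiction. □

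*Remark:* In the notation of [8], take $\mathscr K=\{\mathrm{id}+u\mid T(u)\in\mathscr V_{cf}\}$. The extension operator $T$ is continuous, so [8, Assumption 4] makes every minimizer an interior point of $\mathscr K$, for every $\gamma$. Under the hypotheses of Corollary 2, that assumption fails for all small $\beta>0$. The condition on geodesic balls holds, for instance, if $\Gamma$ meets the interior of $C$ and the displacements in $\mathscr K$ are uniformly small.

## 4 Examples

### 4.1 Torsional rigidity in a ball

Let $\Gamma$ be the unit sphere and $C=\overline{B_r(0)}$, where $1\le r<R$. Let $\mathscr A$ consist of all $H^m$ embeddings of $\Gamma$ into $B_R(0)$, and set

$$J(\tau)=-\int_{\Omega_\tau}y,\qquad-\Delta y=1\ \text{ in }\Omega_\tau,\qquad y\in H_0^1(\Omega_\tau).$$

**Theorem 4** *This problem satisfies Assumptions 1–4.*

*Proof* We have $\int y=\int|\nabla y|^2=-\frac1d\int x\cdot\nabla y$. The Cauchy–Schwarz inequality gives

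$$0\le-J(\tau)\le d^{-2}\int_{\Omega_\tau}|x|^2dx,$$

with equality on the right for balls centered at $0$. This proves Assumption 1, the optimality of $\bar\tau=r\,\mathrm{id}$, and Assumption 4 with $L=R^2/d^2$.

The scaling law $J(t\tau)=t^{d+2}J(\tau)$ and (2) give Assumption 2. The set $\mathscr A$ is open, and $J$ is differentiable under $W^{1,\infty}$ deformations of the ball [12]. Finally, $J'(\bar\tau)\bar\tau=(d+2)J(\bar\tau)\ne0$. □

In particular $J_{n-1}<J_n$, so the threshold $\theta_n$ occurs in every dimension. For small $\beta$ and $\beta\gamma$, the error in this example has exact order

$$\min\{1,\beta^{-1/2}\gamma^{-3/2}\}\quad(d=m=2),\qquad\min\{1,\beta^{-1}\gamma^{-2}\}\quad(d=m=3).$$

This holds even for $r=1$, when the reference shape is already optimal.

### 4.2 The volume of a tube

We now realize the intermediate thresholds. Let $1\le k\le n-1$ and

$$\Gamma=\big\{((2+e_0)\omega,e')\ \big|\ \omega\in S^{n-k},\ e=(e_0,e')\in S^k\big\},\qquad C=\overline{B_3(0)} .$$

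Then $\Gamma\cong S^{n-k}\times S^k$ lies in $C$ and touches $\partial C$ along $\Sigma=\{e_0=1\}$. The function

$$f=\tfrac{n-k}2(1+\omega_1)+\tfrac k2(1+e_0)$$

is a self-indexing Morse function, and its maximum point $p$ lies on $\Sigma$. Choose $0<\varepsilon\le\frac12$ such that the geodesic ball $B(p,2\varepsilon)$ misses $H_{n-1}$.

Let $\nu$ be the outer normal of $\Gamma$. Let $\mathscr A$ consist of all $\tau\in\mathscr U$ of the form

$$\tau=(\mathrm{id}+\psi\nu)\circ\phi,\qquad\psi\in C^1(\Gamma),\quad|\psi|\le\varepsilon,\quad|\nabla\psi|\le1,$$

where $\phi$ is a $C^1$ diffeomorphism of $\Gamma$ homotopic to the identity. We maximize the volume, so $J(\tau)=-|\Omega_\tau|$.

**Theorem 5** *This problem satisfies Assumptions 1 and 2, and $J_{k-1}<J_k\le J_{n-1}<J_n$.*

*Proof* Assumption 1 is clear. In normal coordinates,

$$|\Omega_\tau|=|\Omega_{\mathrm{id}}|+\int_\Gamma\int_0^{\psi(x)}a(x,t)\,dt\,dx,\qquad a\asymp1. \tag{15}$$

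For $0<\eta\le\varepsilon$ put $t=\eta/\varepsilon$ and $\tau'=(1-t)\tau+t(\mathrm{id}-\varepsilon\nu)\circ\phi$. Since $\phi=\pi\circ\tau\in\mathscr U$, we have $\tau'\in\mathscr A$, and (15) gives $J(\tau')\le J(\tau)+c\eta$. Because $|\mathrm{id}-\varepsilon\nu|\le3-\varepsilon$, we have $|\tau'|\le3$ wherever $|\tau|\le3+\eta$. This proves Assumption 2.

The volume is largest for $\psi\equiv\varepsilon$, and $\mathrm{id}+\varepsilon\nu$ maps $\{e_0\le0\}$ into $C$. The set $H_{k-1}$ lies in $\{e_0\le1-1/k\}$, which an isotopy of $S^k$ moves into $\{e_0\le0\}$. Hence $J_{k-1}=J(\mathrm{id}+\varepsilon\nu)$.

Now let $\tau(H_k)\subset C$. By cellular approximation, the inclusion of a factor $\{\omega\}\times S^k$ is homotopic to a map $\iota:S^k\to H_k$. The $S^k$-component of $\phi\circ\iota$ is homotopic to the identity and is therefore onto. So $\phi(H_k)$ contains a point of $\Sigma$, and feasibility forces $\psi\le0$ there. Then $\psi\le\varepsilon/2$ on a ball of radius $\varepsilon/2$, and (15) gives $J_k>J_{k-1}$.

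Finally, let $\tau(\Gamma)\subset C$, so that $\psi(p)\le0$. The function

$$\tilde\psi=\max\{\psi,\ \varepsilon-\operatorname{dist}(\cdot,p)\}$$

is 1-Lipschitz and bounded in modulus by $\varepsilon$. It equals $\psi$ on $H_{n-1}$ and exceeds $\psi$ by at least $\varepsilon/2$ on $B(p,\varepsilon/4)$. By (15) it increases the volume by an amount bounded below independently of $\tau$. Approximate $\tilde\psi$ uniformly by smooth admissible functions and apply Assumption 2. This gives $J_{n-1}<J_n$. □

For the torus in $\mathbb R^3$ with $m=3$, Theorems 1 and 5 give three distinct limits:

$$\lim_{\beta\to0}W(\beta,\beta^{-a})=\begin{cases}J_0,&0<a<1/5,\\ J_1,&1/5<a<1/2,\\ J_2,&a>1/2.\end{cases}$$

In the first range the limit is the unconstrained optimal value. In the second, the constraint is imposed only on a neighborhood of two curves that generate the fundamental group. Only in the third is the limit the optimal value of the design problem.

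## References

1. Bethuel, F.: The approximation problem for Sobolev maps between two manifolds. Acta Math. **167**, 153–206 (1991)
2. Bousquet, P., Ponce, A.C., Van Schaftingen, J.: Strong density for higher order Sobolev spaces into compact manifolds. J. Eur. Math. Soc. **17**, 763–817 (2015)
3. Cherednichenko, S., Rösch, A.: Error estimates for the regularization of optimal control problems with pointwise control and state constraints. Z. Anal. Anwend. **27**, 195–212 (2008)
4. Federer, H., Fleming, W.H.: Normal and integral currents. Ann. of Math. **72**, 458–520 (1960)
5. Hang, F., Lin, F.: Topology of Sobolev mappings, II. Acta Math. **191**, 55–107 (2003)
6. Hintermüller, M., Kunisch, K.: Feasible and noninterior path-following in constrained minimization with low multiplier regularity. SIAM J. Control Optim. **45**, 1198–1221 (2006)
7. Hintermüller, M., Schiela, A., Wollner, W.: The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. SIAM J. Optim. **24**, 108–126 (2014)
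8. Keuthen, M., Ulbrich, M.: Moreau–Yosida regularization in shape optimization with geometric constraints. Comput. Optim. Appl. **62**, 181–216 (2015). Numbering refers to the manuscript version.
9. Luft, D., Schulz, V.: Simultaneous shape and mesh quality optimization using pre-shape calculus. arXiv:2103.15109 (2021)
10. Marron, J.S., Ramsay, J.O., Sangalli, L.M., Srivastava, A.: Functional data analysis of amplitude and phase variation. Statist. Sci. **30**, 468–484 (2015)
11. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton University Press (1965)
12. Murat, F., Simon, J.: Sur le contrôle par un domaine géométrique. Tech. rep., Université Pierre et Marie Curie, Paris (1976)
13. Nirenberg, L.: On elliptic partial differential equations. Ann. Scuola Norm. Sup. Pisa **13**, 115–162 (1959)
14. White, B.: Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. Acta Math. **160**, 1–17 (1988)
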